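\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\gH}{\hat{\gamma}^{\mathrm{H2}}}
\newcommand{\conv}[1]{\stackrel{#1}{\longrightarrow}}

\title{Asymptotic normality of the hybrid-Hill estimator\\ from a single density bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block maxima and threshold exceedances are the two usual sources of data for estimating an extreme value index. The hybrid-Hill estimator of Neves and Xu combines them by applying Hill's statistic to the $k_0$ largest of $k$ block maxima. We give a short proof of its asymptotic normality. In suitable coordinates, the joint density of the largest block maxima is at least $1-k_0(k_0+1)/(2k)$ times a product density. Under the product density, the result follows from the classical central limit theorem, the law of large numbers and a geometric series. The block size may vary freely, and the admissible range of $k_0$ is wider than in the original theorem. An auxiliary regular variation statement in that theorem fails in a boundary case, which we identify. The normal limit holds in that case too.
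\end{abstract}

\section{Introduction}

Inference on extreme values is usually based either on block maxima (BM), following \citet{Gumbel}, or on peaks over a threshold (POT). For a positive extreme value index $\gamma$, the standard POT estimator is that of \citet{Hill}. The two approaches rest on different second order conditions, as reviewed by \citet{BZ}. \citet{NX} bring them together by computing Hill's statistic from the larger BM only. Their main result, Theorem 6, states that this estimator is asymptotically normal whatever the block size. Our purpose is to prove it by elementary means.

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) with distribution function $F$, and let $n=mk$. The BM
\[
M_i^{(m)}:=\max_{(i-1)m<j\le im}X_j,\qquad i=1,\ldots,k,
\]
are i.i.d.\ with distribution function $F^m$. In terms of their order statistics $M^{(m)}_{1:k}\le\cdots\le M^{(m)}_{k:k}$, the hybrid-Hill (H2) estimator is
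\begin{equation}\label{eq:H2}
\gH:=\frac1{k_0}\sum_{i=0}^{k_0-1}\log M^{(m)}_{k-i:k}-\log M^{(m)}_{k-k_0:k},\qquad 1\le k_0<k.
\end{equation}
We set it to zero if $M^{(m)}_{k-k_0:k}\le0$.

The obstacle is that BM are naturally described by Fr\'echet variables, whereas Hill's statistic is simple for Pareto variables. \citet{NX} pass from one to the other through an almost sure approximation, their Lemma 5. Its proof draws on Brownian bridge approximations, Vervaat's lemma and exponential inequalities for the empirical process.

The shortest alternative that we can assemble from the literature keeps $m$ fixed. One first converts the BM second order condition into a POT condition for $F^m$ \citep[Corollary A.1]{DHL}, which requires a case distinction and leaves out a boundary case. One then runs the POT proof of \citet[Theorem 3.2.5]{dHF}, or its coupling version in \citet[Theorem 3.7]{BDV}. The textbook proof uses R\'enyi's representation, the limit of an intermediate order statistic, and the uniform second order inequalities in \citet[Theorem B.2.18]{dHF}.

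Here one density computation, Lemma \ref{lem:density}, replaces the conversion, R\'enyi's representation and the result on intermediate order statistics together. It involves neither $F$ nor $m$. A geometric series, in Lemma \ref{lem:L1}, replaces the uniform inequalities.

The ingredients have precedents. Comparing the largest order statistics with their limit in total variation goes back to \citet{Reiss81} and \citet{Falk}; see \citet[Chapter 5]{Reiss89}. The limit model is the one used by \citet{Weissman}. Splitting Hill's statistic into a mean of exponentials and a remainder is classical. We bound the remainder in mean, conditionally on the threshold, as do \citet{BDV}; see also \citet{Segers}. The doubling argument is the familiar route to Potter-type bounds \citep{BGT}. Our contribution is to make the comparison for BM on the exponential scale, where it is a one-sided inequality that needs no expansion and no smoothness of $F$.

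\subsection{Structure of the paper}

Let $V(t):=F^{\leftarrow}(e^{-1/t})$, which is assumed ultimately positive. For $\gamma>0$ put
\[
R(t,x):=\log V(tx)-\log V(t)-\gamma\log x,
\]
so that
\begin{equation}\label{eq:add}
R(t,xy)=R(t,x)+R(tx,y).
\end{equation}
Our only assumption on $F$ is Condition A2 of \citet{NX}, in its equivalent logarithmic form. Their first order Condition B will not be needed.

\emph{Condition A2.} There are $\rho\le0$ and a measurable function $A$, ultimately of constant sign and tending to zero, such that for all $x>0$,
\begin{equation}\label{eq:A2}
\lim_{t\to\infty}\frac{R(t,x)}{A(t)}=h_\rho(x):=\frac{x^\rho-1}{\rho}.
\end{equation}

As is standard, the condition entails
\begin{equation}\label{eq:RVA}
\lim_{t\to\infty}\frac{A(tx)}{A(t)}=x^\rho,
\end{equation}
and both limits are locally uniform in $x>0$. For completeness, Appendix \ref{app:unif} proves these facts.

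The theorem is stated and deduced from the two lemmas in \textbf{Section \ref{sec:AN}}. \textbf{Section \ref{sec:large}}, on which nothing else depends, treats larger values of $k_0$. The lemmas are proved in \textbf{Section \ref{sec:proofs}}, and the deterministic part of the theorem in \textbf{Appendix \ref{app:shift}}.

\subsection{Notation}

We write $g(t):=t-1/2$ and $\tilde\rho:=\max(\rho,-1)$, and read $h_0(x)$ as $\log x$. The class of regularly varying functions with index $\rho$ is $RV_\rho$, and $F^{\leftarrow}$ is the left-continuous inverse of $F$. Limits of sequences are taken as $k\to\infty$.

\section{Asymptotic normality of the hybrid-Hill (H2) estimator}\label{sec:AN}

\begin{thm}\label{thm:main}
Assume Condition A2.
\begin{itemize}
\item[(i)] Fix $m\ge1$. If $\rho=-1$, suppose that $\liminf_{t\to\infty}|tA(t)+\gamma m/2|>0$. Then
\begin{equation}\label{eq:Atilde}
\tilde A(t):=A(t)+\frac{\gamma m}{2t}
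\end{equation}
tends to zero, is ultimately of constant sign, has $|\tilde A|\in RV_{\tilde\rho}$, and satisfies
\begin{equation}\label{eq:shift}
\lim_{t\to\infty}\frac{\log V(mg(tx))-\log V(mg(t))-\gamma\log x}{\tilde A(mt)}=h_{\tilde\rho}(x)
\end{equation}
locally uniformly in $x>0$.

\item[(ii)] Let $\tilde A$ be any function satisfying \eqref{eq:shift}, with $m$ fixed, or the function \eqref{eq:Atilde}, with $m=m(k)\ge1$ arbitrary. The proviso in (i) is not assumed. If $k_0\to\infty$, $k_0=o(\sqrt k)$ and $\sqrt{k_0}\,\tilde A(n/k_0)\to\lambda\in\mathbb R$, then
\[
\sqrt{k_0}\,(\gH-\gamma)\conv{d}N\Bigl(\frac{\lambda}{1-\tilde\rho},\gamma^2\Bigr).
\]
\end{itemize}
\end{thm}

\begin{rem}
Theorem 6 of \citet{NX} requires $\vartheta_kk_0=o(\sqrt k)$ for a positive sequence with $\sqrt k\,\vartheta_k^{-3}\to0$. This forces $k_0=o(k^{1/3})$, so part (ii) contains their normal limit in full. They state \eqref{eq:shift} with no proviso at $\rho=-1$, but one is necessary: for the Pareto distribution with $m=1$, no function $\tilde A$ satisfies \eqref{eq:shift}. See Remark \ref{rem:counter}.
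\end{rem}

Let $\xi_1,\ldots,\xi_k$ be i.i.d.\ exponential variables with mean $k$. Since
\[
P\{V(n/\xi_j)\le x\}=P\{e^{-\xi_j/n}\le F(x)\}=F^m(x),
\]
we may take $M_j^{(m)}=V(n/\xi_j)$. Let $S$ be the $(k_0+1)$th smallest of the $\xi_j$. Write the $k_0$ smaller ones, in the order of their indices, as $SU_1,\ldots,SU_{k_0}$, and put $T:=n/S$. As $V$ is nondecreasing, whenever $V(T)>0$ we have
\begin{equation}\label{eq:rep}
\gH=\frac1{k_0}\sum_{i=1}^{k_0}\log\frac{V(T/U_i)}{V(T)}
=\frac1{k_0}\sum_{i=1}^{k_0}\bigl\{-\gamma\log U_i+R(T,1/U_i)\bigr\}.
\end{equation}
The first lemma lets us treat the variables in \eqref{eq:rep} as independent, and the second controls the remainder.

\begin{lem}\label{lem:density}
Let $P_k$ be the law of $(S,U_1,\ldots,U_{k_0})$. Let $Q_k$ be the law under which these variables are independent, $S$ has the gamma density $s^{k_0}e^{-s}/k_0!$, and each $U_i$ is uniform on $(0,1)$. Then
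\begin{equation}\label{eq:LR}
\frac{dP_k}{dQ_k}=\exp\Bigl\{\frac Sk\sum_{i=1}^{k_0}(1-U_i)\Bigr\}\prod_{i=1}^{k_0}\Bigl(1-\frac ik\Bigr)\ \ge\ 1-\varepsilon_k,
\qquad \varepsilon_k:=\frac{k_0(k_0+1)}{2k}.
\end{equation}
Consequently $|P_k(B)-Q_k(B)|\le\varepsilon_k$ for every Borel set $B$.
\end{lem}

The product in \eqref{eq:LR} is the probability, familiar from the birthday problem, that $k_0+1$ points thrown at random into $k$ blocks land in different blocks. This explains why $m$ plays no role: blocking discards none of the largest observations unless two of them share a block.

\begin{lem}\label{lem:L1}
Under Condition A2, as $t\to\infty$,
\[
\delta(t):=\int_0^1\Bigl|\frac{R(t,1/u)}{A(t)}-h_\rho(1/u)\Bigr|\,du\longrightarrow0.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is a first order Taylor expansion, carried out in Appendix \ref{app:shift}. For part (ii), the only property of $\tilde A$ that we use is
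\begin{equation}\label{eq:close}
\tilde A(mt)=A(mt)(1+o(1))+O(1/t),\qquad t\to\infty.
\end{equation}
For \eqref{eq:Atilde} this is immediate, uniformly in $m$. For a function satisfying \eqref{eq:shift} it follows from the same expansion (Lemma \ref{lem:shift}). Take $t=k/k_0$. Since $k_0^{3/2}/k\to0$, we obtain
\begin{equation}\label{eq:lambda}
\sqrt{k_0}\,A(n/k_0)\to\lambda.
\end{equation}
If $\rho<-1$, then $A(t)=o(1/t)$ and so $\lambda=0$. Thus $\lambda/(1-\tilde\rho)=\lambda/(1-\rho)$ in every case.

Because $\varepsilon_k\to0$, Lemma \ref{lem:density} shows that it is enough to find the limit law of \eqref{eq:rep} under $Q_k$. Under this law $S$ has mean and variance $k_0+1$, so $T/(n/k_0)=k_0/S\conv{P}1$. Hence $T\conv{P}\infty$, and $\sqrt{k_0}\,A(T)\conv{P}\lambda$ by \eqref{eq:RVA} and \eqref{eq:lambda}. With probability tending to one, \eqref{eq:rep} gives
\[
\sqrt{k_0}\,(\gH-\gamma)=\frac{\gamma}{\sqrt{k_0}}\sum_{i=1}^{k_0}(-\log U_i-1)
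+\sqrt{k_0}\,A(T)\Bigl\{\frac1{k_0}\sum_{i=1}^{k_0}h_\rho(1/U_i)+D_k\Bigr\},
\]
where $D_k$ is the average of $R(T,1/U_i)/A(T)-h_\rho(1/U_i)$ over $i\le k_0$.

The $U_i$ are independent of $T$, so Markov's inequality gives, for $\eta>0$ and large $t$,
\[
Q_k\{|D_k|>\eta,\ T\ge t\}\le\eta^{-1}\sup_{s\ge t}\delta(s).
\]
Therefore $D_k\conv{P}0$ by Lemma \ref{lem:L1}. By the law of large numbers, the other term in braces tends to $\int_0^1h_\rho(1/u)\,du=1/(1-\rho)$. Thus, under $Q_k$,
\begin{equation}\label{eq:expansion}
\sqrt{k_0}\,(\gH-\gamma)=\frac{\gamma}{\sqrt{k_0}}\sum_{i=1}^{k_0}(-\log U_i-1)+\frac{\lambda}{1-\rho}+o_p(1).
\end{equation}
The $-\log U_i$ are i.i.d.\ with mean and variance one, and the central limit theorem finishes the proof.
\end{proof}

\begin{rem}
\citet[Lemma 9]{NX} take $\tilde A(mt)$ to be $A_0(mt)$, $A_0(mt)+\gamma/(2t)$ or $\gamma/(2t-1)$, according as $\rho>-1$, $\rho=-1$ or $\rho<-1$, where $A_0\sim A$. This choice also satisfies \eqref{eq:close} uniformly in $m$. Part (ii) therefore holds for it with any sequence of block sizes.
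\end{rem}

\section{Larger choices for the top fraction $k_0/k$}\label{sec:large}

So far we have used only the inequality in \eqref{eq:LR}. The equality gives the limit up to $k_0$ of order $k^{2/3}$, where a second bias term appears.

\begin{thm}\label{thm:large}
Assume Condition A2 and let $m=m(k)\ge1$ be arbitrary. If $k_0\to\infty$, $k_0^{3/2}/k\to\kappa\in[0,\infty)$ and $\sqrt{k_0}\,A(n/k_0)\to\mu\in\mathbb R$, then
\[
\sqrt{k_0}\,(\gH-\gamma)\conv{d}N\Bigl(\frac{\mu}{1-\rho}+\frac{\gamma\kappa}4,\gamma^2\Bigr).
\]
\end{thm}

\begin{proof}
The derivation of \eqref{eq:expansion} from \eqref{eq:lambda} under $Q_k$ used only $k_0\to\infty$ and $n/k_0\to\infty$. It remains valid, with $\mu$ in place of $\lambda$. Put
\[
N_1:=\frac{S-k_0}{\sqrt{k_0}},\qquad N_2:=\frac1{\sqrt{k_0}}\sum_{i=1}^{k_0}\Bigl(\frac12-U_i\Bigr).
\]
Under $Q_k$ these are independent and asymptotically centred normal, with variances $1$ and $1/12$. Moreover,
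\[
\frac Sk\sum_{i=1}^{k_0}(1-U_i)=\frac{k_0^2}{2k}+\kappa\Bigl(\frac{N_1}2+N_2\Bigr)+o_p(1),
\qquad
\sum_{i=1}^{k_0}\log\Bigl(1-\frac ik\Bigr)=-\frac{k_0^2}{2k}-\frac{\kappa^2}6+o(1).
\]
Hence $\log(dP_k/dQ_k)$ is asymptotically $N(-\kappa^2/6,\kappa^2/3)$. It is jointly asymptotically normal with \eqref{eq:expansion}, and the limiting covariance is $\gamma\kappa\operatorname{Cov}(\log U_1,U_1)=\gamma\kappa/4$.

The result now follows from Le Cam's third lemma \citep[Example 6.7]{vdV}, which reads as follows. Suppose that under $Q_k$ a statistic and $\log(dP_k/dQ_k)$ converge jointly to a normal law with means $a$ and $-\sigma^2/2$, variances $v$ and $\sigma^2$, and covariance $c$. Then under $P_k$ the statistic converges to $N(a+c,v)$.
\end{proof}

\begin{rem}
In the setting of Theorem \ref{thm:main}(i), the requirement $k_0=o(\sqrt k)$ in part (ii) can consequently be weakened to $k_0=o(k)$. Indeed, by \eqref{eq:nocancel} below, convergence of $\sqrt{k_0}\,\tilde A(n/k_0)$ keeps $\sqrt{k_0}\,A(n/k_0)$ and $k_0^{3/2}/k$ bounded. Any subsequential limits $\mu$ and $\kappa$ satisfy $\lambda=\mu+\gamma\kappa/2$, with $\kappa=0$ if $\rho>-1$ and $\mu=0$ if $\rho<-1$. The mean in Theorem \ref{thm:large} is then always $\lambda/(1-\tilde\rho)$.
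\end{rem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:density}]
There are $k\binom{k-1}{k_0}$ ways to choose the index of $S$ and the indices of the smaller variables. The remaining $k-k_0-1$ variables must exceed $S$. The substitution $(s,u_1,\ldots,u_{k_0})\mapsto(s,su_1,\ldots,su_{k_0})$ has Jacobian $s^{k_0}$. The density of $P_k$ on $(0,\infty)\times(0,1)^{k_0}$ is therefore
\[
k\binom{k-1}{k_0}\frac{s^{k_0}}{k^{k_0+1}}\exp\Bigl\{-\frac sk\Bigl(k-k_0+\sum_{i=1}^{k_0}u_i\Bigr)\Bigr\}.
\]
Dividing by $s^{k_0}e^{-s}/k_0!$ gives the equality in \eqref{eq:LR}. The exponential there is at least $1$, and the product is at least $1-\sum_{i\le k_0}i/k=1-\varepsilon_k$. Integration gives $P_k(B)\ge Q_k(B)-\varepsilon_k$. The same inequality for the complement of $B$ gives the opposite bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:L1}]
We have $0\le h_\rho(x)\le\log x$ for $x\ge1$. Since $\log2<1$ and $2^\rho<\sqrt2$, relations \eqref{eq:A2} and \eqref{eq:RVA} give, for all large $t$,
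\[
\sup_{1\le x\le2}|R(t,x)|\le|A(t)|,\qquad |A(2t)|\le\sqrt2\,|A(t)|.
\]
For $x\ge1$, choose the integer $J\ge0$ with $2^J\le x<2^{J+1}$. By \eqref{eq:add},
\[
|R(t,x)|\le\sum_{j=0}^{J-1}|R(2^jt,2)|+|R(2^Jt,x/2^J)|\le|A(t)|\sum_{j=0}^J2^{j/2}\le4\sqrt x\,|A(t)|.
\]
The integrand in $\delta(t)$ is thus bounded by the integrable function $4u^{-1/2}-\log u$. It tends to zero pointwise by \eqref{eq:A2}, so dominated convergence applies.
\end{proof}

\appendix

\section{Second order development for the shifted quantile function}\label{app:shift}

\begin{lem}\label{lem:shift}
Assume Condition A2 and fix $m$. As $t\to\infty$, the numerator in \eqref{eq:shift} equals
\begin{equation}\label{eq:two}
A(mt)\bigl(h_\rho(x)+o(1)\bigr)+\frac{\gamma}{2t}\bigl(h_{-1}(x)+o(1)\bigr),
\end{equation}
locally uniformly in $x>0$. Any function $\tilde A$ satisfying \eqref{eq:shift} also satisfies \eqref{eq:close}.
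\end{lem}

\begin{proof}
Put $x_t:=g(tx)/g(t)=x\{1+h_{-1}(x)/(2t-1)\}$. The numerator is exactly $R(mg(t),x_t)+\gamma\log(x_t/x)$. This gives \eqref{eq:two}, by the local uniformity in \eqref{eq:A2} and \eqref{eq:RVA}.

Now compare \eqref{eq:two} with \eqref{eq:shift} at $x=2$. If $\rho\ge-1$, division by $h_\rho(2)>0$ yields \eqref{eq:close}. If $\rho<-1$, both $A(mt)$ and $\tilde A(mt)$ are $O(1/t)$, and \eqref{eq:close} holds again.
\end{proof}

The expansion \eqref{eq:two} also appears in the proof of Lemma 9 of \citet{NX}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Clearly $\tilde A(t)\to0$. If $\rho>-1$, then $t|A(t)|\to\infty$ and $\tilde A\sim A$. If $\rho<-1$, then $tA(t)\to0$ and $\tilde A(t)\sim\gamma m/(2t)$. In both cases all the assertions follow from \eqref{eq:two}, and
\begin{equation}\label{eq:nocancel}
|A(t)|+1/t=O(|\tilde A(t)|).
\end{equation}

If $\rho=-1$, the proviso gives \eqref{eq:nocancel}. Then \eqref{eq:two} equals $\tilde A(mt)(h_{-1}(x)+o(1))$, which is \eqref{eq:shift}. Also, locally uniformly,
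\[
x\tilde A(tx)-\tilde A(t)=xA(tx)-A(t)=o(|\tilde A(t)|).
\]
So $\tilde A(tx)/\tilde A(t)\to1/x$, and $|\tilde A|\in RV_{-1}$. For all large $t$ this ratio is positive throughout $1\le x\le2$, so $\tilde A$ is ultimately of constant sign.
\end{proof}

\begin{rem}\label{rem:counter}
At $\rho=-1$ the two terms of \eqref{eq:two} can cancel, as is known from comparisons of BM and POT conditions \citep{DHL,BZ}. Take $F(x)=(1-x^{-1/\gamma})^{1/m}$ for $x\ge1$, which is the Pareto distribution when $m=1$. Every power of $F$ has a tail in $RV_{-1/\gamma}$, so Condition B of \citet{NX} holds. Here $V(mt)=(1-e^{-1/t})^{-\gamma}$, whence
\[
\log V(mt)=\gamma\Bigl(\log t+\frac1{2t}-\frac1{24t^2}\Bigr)+O(t^{-4}),\qquad
\log V(mg(t))=\gamma\Bigl(\log t+\frac1{12t^2}\Bigr)+O(t^{-3}).
\]
The first expansion gives Condition A2 with $\rho=-1$ and $A(t)=-\gamma m/(2t)$. By the second, the ratio of the numerators in \eqref{eq:shift} at $x=4$ and $x=2$ tends to $5/4$. But \eqref{eq:shift} would make this limit $h_{-1}(4)/h_{-1}(2)=3/2$, whatever $\tilde A$ is. Theorem \ref{thm:main}(ii) still applies, with the function \eqref{eq:Atilde} and $\lambda=0$.
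\end{rem}

\section{Local uniformity in Condition A2}\label{app:unif}

We adapt the usual measure-theoretic proof of the uniform convergence theorem \citep[cf.][]{BGT}. Assume \eqref{eq:A2} pointwise, and let $t_j\to\infty$ and $x_j\to x>0$. It suffices to show that
\[
a_j:=\frac{R(t_j,x_j)}{A(t_j)}\to h_\rho(x),\qquad c_j:=\frac{A(t_jx_j)}{A(t_j)}\to x^\rho.
\]
By \eqref{eq:add}, for $y\in[1,2]$,
\begin{equation}\label{eq:linear}
\frac{R(t_j,x_jy)}{A(t_j)}=a_j+c_j\,\frac{R(t_jx_j,y)}{A(t_jx_j)}.
\end{equation}
The last quotient tends to $h_\rho(y)$ for each $y$. The measurable functions $R(t_j,\cdot)/A(t_j)$ converge to $h_\rho$ pointwise, hence in Lebesgue measure on compact subsets of $(0,\infty)$. After rescaling by $x_j$, the left side of \eqref{eq:linear} therefore converges in measure on $[1,2]$ to
\[
h_\rho(xy)=h_\rho(x)+x^\rho h_\rho(y).
\]
Every subsequence thus has a further subsequence along which this convergence holds at two distinct points $y_1,y_2$. As $h_\rho(y_1)\ne h_\rho(y_2)$, solving the two equations \eqref{eq:linear} gives $a_j\to h_\rho(x)$ and $c_j\to x^\rho$ along it. Hence both limits hold along the whole sequence. \qed

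\end{document}
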